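# Usual and Extended Sums of Monotone Operators: the Exact Qualification Condition When One Operator and the Domain of the Other Are Prescribed

Claude

*Autonomous unpublished manuscript*

Let $T$ be a maximal monotone operator on a real Banach space and let $C$ be the effective domain of a proper convex lower semicontinuous function. Consider the maximal monotone operators $S$ for which $C$ lies between the domain of $S$ and the projection of the domain of its Fitzpatrick function. We give a necessary and sufficient condition for the usual and the extended sum of $T$ and $S$ to agree at a point of $C$ for all such $S$. Outside the points where all these sums are empty, which we identify, it consists of a face condition and an extension property. We also represent the extended sum of any two maximal monotone operators, at each point, as an exact sum of traces. This yields the conclusions of a theorem of García, Lassonde and Revalski under a hypothesis strictly weaker than the Attouch–Brézis condition. Companion results are given for compositions.

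*Keywords:* Monotone operators, extended sums, enlargements, qualification conditions, faces, compositions

*Mathematics Subject Classification:* 47H05, 52A41, 46N10

## 1. Introduction

Maximal monotonicity is not preserved by pointwise addition. In reflexive spaces a condition of Attouch–Brézis type on the domains restores it [15]. In general Banach spaces even Rockafellar's interiority condition is insufficient, as Yang has recently shown [16]; see also [3].

The extended sum of Revalski and Théra [11] enlarges the usual one and makes sense in every Banach space, so one wants to know when the two differ. García, Lassonde and Revalski [8, Theorem 3.7] proved that they agree for maximal monotone $T_1,T_2$, and that the sums of enlargements $T_1^\varepsilon x+T_2^\varepsilon x$ are weak star closed, whenever
$$0\in\operatorname{core}\,(D(T_1)-D(T_2)).\tag{1}$$
Here $D(T)$ is the projection of the domain of the Fitzpatrick function of $T$. Boţ and Csetnek obtained the closedness, for more general enlargements, under a generalized interiority condition [5]. They also studied enlargements of sums through a bivariate inf-convolution formula [4].

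Two results on convex functions are close to our subject. Ernst and Théra [6] showed that in Banach spaces the classical condition on the two domains is in a certain sense necessary. Scott [13], extending the facial reduction of Borwein and Wolkowicz [2], obtained a sum rule in $\mathbb R^n$ without qualification by restricting both functions to a suitable flat. However, a condition on the two domains cannot account for all cases of coincidence, as the anti-symmetric operators of [8, Proposition 3.10] show.

We therefore keep one maximal monotone operator $T$ fixed and prescribe only the domain $C$ of the other. Section 2 contains the tools, chiefly the barrier cones of the enlargements. In Section 3 we first prove a version of [8, Theorem 3.7] without qualification, in terms of traces on an embedded Banach space (Theorem 3.2). Both original conclusions follow at every point where the difference of the barrier cones is a closed subspace. We then prove the main result, Theorem 3.8. It determines exactly the triples $(T,C,x)$, with $x\in C$, for which the two sums agree at $x$ for all partners with domain $C$ in the sense of Definition 2.4. This criterion concerns the whole class of partners, not a single pair. It requires neither reflexivity nor interior points. Section 4 treats compositions.

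## 2. Preliminary notions and results

Let $X$ be a real Banach space and $\Gamma(X)$ the set of proper convex lower semicontinuous functions on $X$. Put $\operatorname{cone}E=\bigcup_{t\ge0}tE$. For convex sets containing $0$ we have $\operatorname{cone}(E_1-E_2)=\operatorname{cone}E_1-\operatorname{cone}E_2$. The indicator function of a closed convex set $C$ is $\delta_C$, and $N_C=\partial\delta_C$.

Let $T:X\rightrightarrows X^*$ be maximal monotone. For $\varepsilon\ge0$, the *enlargement* $T^\varepsilon x$ consists of all $u\in X^*$ such that
$$\langle u,y-x\rangle\le\langle y^*,y-x\rangle+\varepsilon\quad\forall\,(y,y^*)\in\operatorname{Gr}(T).\tag{2}$$
Thus $T^0=T$. The *extended sum* with an operator $S$, and the *extended composition* with a continuous linear map $A:Y\to X$ from a Banach space, are
$$(T+_{\rm ext}S)(x)=\bigcap_{\varepsilon>0}\overline{T^\varepsilon x+S^\varepsilon x}^{\,w^*},\qquad (A^*TA)_{\rm ext}(y)=\bigcap_{\varepsilon>0}\overline{A^*T^\varepsilon Ay}^{\,w^*}.$$
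For $f\in\Gamma(X)$ the operator $\partial f$ is maximal monotone [12], and $\emptyset\ne\partial_\varepsilon f(x)\subset(\partial f)^\varepsilon x$ for $x\in\operatorname{dom}f$ and $\varepsilon>0$. We use the following calculus rules.

**Theorem 2.1.** *Let $f,g\in\Gamma(X)$ be finite at $0$ and let $A:Y\to X$ be linear and continuous.*

(1) ([9]) *We have*
$$\partial(f+g)(0)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f(0)+\partial_\varepsilon g(0)}^{\,w^*},\qquad \partial(f\circ A)(0)=\bigcap_{\varepsilon>0}\overline{A^*\partial_\varepsilon f(0)}^{\,w^*}.$$

(2) ([1], [17, Section 2.8]) *If $\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)$ is a closed linear subspace, then $\partial(f+g)(0)=\partial f(0)+\partial g(0)$. If $\operatorname{cone}(\mathrm R(A)-\operatorname{dom}f)$ is a closed linear subspace, then $\partial(f\circ A)(0)=A^*\partial f(0)$.*

The Fitzpatrick function $\varphi_T$ [7] is convex and norm$\times w^*$ lower semicontinuous, and it majorizes the pairing. Moreover, $u\in T^\varepsilon x$ exactly when $\varphi_T(x,u)\le\langle u,x\rangle+\varepsilon$. Evaluating $\varphi_T$ at a midpoint gives the known inequality
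$$\langle u-v,x-y\rangle\ge-2(\varepsilon+\lambda)\quad\text{for }u\in T^\varepsilon x,\ v\in T^\lambda y.\tag{3}$$
Put
$$D(T)=\operatorname{pr}_X\operatorname{dom}\varphi_T=\bigcup_{\varepsilon>0}\operatorname{Dom}T^\varepsilon,\qquad D_0(T)=\bigcap_{\varepsilon>0}\operatorname{Dom}T^\varepsilon.$$
It is also known that
$$D(T)\subset\overline{\operatorname{conv}}\operatorname{Dom}T.\tag{4}$$
Indeed, if $u\in T^\varepsilon x$ and $v\in X^*$ satisfies $v\le-1$ on $\operatorname{Dom}T-x$, then $u+\varepsilon v\in Tx$. Hence $0\in\operatorname{Dom}T-x$, which is absurd.

For $x\in D(T)$ define the common *barrier cone* of the enlargements and an associated function:
$$B_T(x)=\Big\{h\in X:\sup_{u\in T^\varepsilon x}\langle u,h\rangle<+\infty\ \text{ for all }\varepsilon>0\Big\},$$
$$p_{T,x}(h)=\sup\{\langle u,h\rangle-\varepsilon:\ \varepsilon\ge0,\ u\in T^\varepsilon x\}.$$
Up to a translation, $p_{T,x}$ is a partial conjugate of $\varphi_T$. The use of such saddle functions goes back to Krauss [10].

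**Proposition 2.2.** *Let $T$ be maximal monotone, $x\in D(T)$ and $p=p_{T,x}$.*

(1) *The function $p$ is the largest member of $\Gamma(X)$ such that $p(y-x)\le\langle y^*,y-x\rangle$ for all $(y,y^*)\in\operatorname{Gr}(T)$. Moreover, $p(0)\le0$.*

(2) *If $x\in D_0(T)$, then $p(0)=0$ and $T^\varepsilon x=\partial_\varepsilon p(0)$ for all $\varepsilon\ge0$.*

(3) *We have $\frac12(D(T)-x)\subset\operatorname{dom}p$ and*
$$\operatorname{cone}(D(T)-x)\subset B_T(x)=\operatorname{cone}\operatorname{dom}p\subset\overline{\operatorname{span}}\,(\operatorname{Dom}T-x).$$

**Proof.** An affine function $u-\varepsilon$ minorizes $h\mapsto\inf\{\langle y^*,h\rangle:y^*\in T(x+h)\}$ exactly when (2) holds. This cannot happen with $\varepsilon<0$: we would have $u\in Tx$, and the pair $(x,u)$ would violate (2). Thus $p$ is the supremum of the nonempty family of all continuous affine minorants of that function. Since $p(0)=-\inf\{\varepsilon:T^\varepsilon x\neq\emptyset\}$, the first two assertions follow.

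If $v\in T^\lambda y$, inequality (3) gives $p((y-x)/2)\le\frac12\langle v,y-x\rangle+\lambda$. Clearly $\operatorname{dom}p\subset B_T(x)$. Conversely, let $h\in B_T(x)$. Fix $u_0\in T^\lambda x$ and $M>0$ such that $\langle u-u_0,h\rangle\le M$ on $T^{\lambda+1}x$. For $u\in T^\varepsilon x$ we have $u_0+(u-u_0)/(1+\varepsilon)\in T^{\lambda+1}x$. Hence $\langle u-u_0,h\rangle\le M(1+\varepsilon)$, and $p(h/M)<+\infty$. The last inclusion holds because $T^\varepsilon x$ is invariant under translation by the annihilator of $\operatorname{Dom}T-x$. □

The barrier cone may be much larger than $\operatorname{cone}(D(T)-x)$. For a linear monotone $T:\operatorname{Dom}T\to X^*$, let $q(y)=\langle Ty,y\rangle$ on $\operatorname{Dom}T$ and $q=+\infty$ elsewhere. Its lower semicontinuous hull $\bar q$ (in Hilbert space, the regular part of the form [14]) is convex, even and homogeneous of degree two. Hence the *form domain* $F_T=\operatorname{dom}\bar q$ is a linear subspace.

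**Proposition 2.3.** *Let $T$ be linear and maximal monotone. Then $B_T(x)=F_T$ for all $x\in D(T)$, and $p_{T,x}=Tx+\bar q$ for $x\in\operatorname{Dom}T$.*

**Proof.** The second assertion follows from Proposition 2.2(1). For the first, take $u\in T^\varepsilon x$ and put $a(y)=\langle Ty,x\rangle+\langle u,y\rangle$. On $\operatorname{Dom}T$,
$$\langle Ty-u,y-x\rangle=q(y)-a(y)+\langle u,x\rangle\ge-\varepsilon.$$
Applying this to $\pm y/2$ gives $|a(y)|\le\frac12q(y)+2(\langle u,x\rangle+\varepsilon)$. So the left side lies between $\frac12q(y)-c$ and $\frac32q(y)+c$ for some constant $c$. Taking closed convex hulls, we get $\operatorname{dom}p_{T,x}=F_T-x$. This set contains $0$, so it equals $F_T$. □

A bounded set $U\subset X$ is *$\sigma$-convex* if it contains all countable convex combinations of its points. Closed bounded convex sets have this property, and it passes to differences and intersections. If $U$ is also nonempty and symmetric, its gauge is a complete norm on $\operatorname{cone}U$, stronger than the norm of $X$. Indeed, if $v_n\in2^{-n}U$, then $\sum v_n$ converges in $X$ and its remainder after $N$ terms lies in $2^{-N}U$.

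**Definition 2.4.** A set $C\subset X$ is *admissible* if $C=\operatorname{dom}\psi$ for some $\psi\in\Gamma(X)$. We then denote by $\mathcal M(C)$ the class of maximal monotone operators $S$ such that
$$\operatorname{Dom}S\subset C\subset D(S).$$

Nonempty closed convex sets are admissible, and $\partial f\in\mathcal M(\operatorname{dom}f)$ for $f\in\Gamma(X)$. Every maximal monotone $S$ belongs to one of these classes, since $D(S)$ is the domain of the convex function
$$\psi(y)=\min_{v\in X^*}\{\varphi_S(y,v)+\|v\|^2\}.$$
Attainment of the minimum and lower semicontinuity follow from $\varphi_S(y,v)\ge-\|y\|\|v\|$ and weak star compactness of balls.

## 3. Usual and extended sums of monotone operators

**Definition 3.1.** Let $V\subset X$ be a Banach space with continuous inclusion $j:V\to X$. The *trace* on $V$ of a maximal monotone operator $T$ at $x\in X$ is
$$T_Vx=\bigcap_{\varepsilon>0}\overline{j^*T^\varepsilon x}^{\,w^*}\subset V^*.$$

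This is the value at $0$ of the extended composition of $T(x+\cdot)$ with $j$. By Theorem 2.1(1) and Proposition 2.2(2), for maximal monotone operators we have
$$T_Vx=\partial(p_{T,x}\circ j)(0)\quad\text{if }x\in D_0(T),\tag{5}$$
$$(T+_{\rm ext}S)(x)=\partial(p_{T,x}+p_{S,x})(0)\quad\text{if }x\in D_0(T)\cap D_0(S).\tag{6}$$
At all other points the left sides are empty.

We begin with a statement that needs no qualification. The space in it is the analogue, for barrier cones, of the joint supporting flat of [13].

**Theorem 3.2.** *Let $T_1,T_2$ be maximal monotone, $x\in D(T_1)\cap D(T_2)$ and $B_i=B_{T_i}(x)$. The linear space*
$$V=(B_1-B_2)\cap(B_2-B_1)$$
*has a complete norm for which the inclusion $j:V\to X$ is continuous, and:*

(1) *for all $\varepsilon_1,\varepsilon_2\ge0$, the set $\overline{j^*T_1^{\varepsilon_1}x}^{\,w^*}+\overline{j^*T_2^{\varepsilon_2}x}^{\,w^*}$ is $w^*$-closed in $V^*$;*

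(2) $(T_1+_{\rm ext}T_2)(x)=\{x^*\in X^*:\ j^*x^*\in(T_1)_Vx+(T_2)_Vx\}$.

**Proof.** Put $p_i=p_{T_i,x}$ and $Q_i=\{h:\|h\|\le1,\ p_i(h)\le1\}$. Then $0\in Q_i$ and $\operatorname{cone}Q_i=B_i$. The gauge of the symmetric $\sigma$-convex set $(Q_1-Q_2)\cap(Q_2-Q_1)$ is the required norm. We claim that
$$B_1\cap B_2\subset V=(B_1\cap V)-(B_2\cap V).\tag{7}$$
The inclusion is clear. Write $z\in V$ as $z=b_1-b_2=b_2'-b_1'$ with $b_i,b_i'\in B_i$. Then $b_1=(b_2+b_2')-b_1'$ belongs to $V$, and so does $b_2=b_1-z$. This proves (7).

(1) We may assume both sets nonempty. Their support functions $\sigma_i\in\Gamma(V)$ are finite on $B_i\cap V$. By (7) and Theorem 2.1(2), applied in $V$, the sum of the two sets is $\partial(\sigma_1+\sigma_2)(0)$, which is $w^*$-closed.

(2) Both sides are empty unless $x\in D_0(T_1)\cap D_0(T_2)$. In that case, by (6), $x^*$ belongs to the left side exactly when $x^*\le p_1+p_2$. Since $p_1+p_2=+\infty$ outside $V$, this means $j^*x^*\in\partial(p_1\circ j+p_2\circ j)(0)$. We conclude by (7), Theorem 2.1(2) and (5). □

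**Corollary 3.3.** *Let $T_1,T_2$ be maximal monotone and $x\in D(T_1)\cap D(T_2)$. Suppose that*
$$B_{T_1}(x)-B_{T_2}(x)\ \text{ is a closed linear subspace.}\tag{8}$$
*Then $T_1^{\varepsilon_1}x+T_2^{\varepsilon_2}x$ is $w^*$-closed for all $\varepsilon_1,\varepsilon_2\ge0$, and $(T_1+_{\rm ext}T_2)(x)=T_1x+T_2x$.*

**Proof.** The subspace in (8) is $V$. Its norm is equivalent to that of $X$ by the open mapping theorem, so $j^*$ is onto. Since $\operatorname{Dom}T_i-x\subset V$, the inequalities (2) define a $w^*$-closed set $E_i^\varepsilon\subset V^*$ with $T_i^\varepsilon x=(j^*)^{-1}E_i^\varepsilon$. Hence $j^*T_i^\varepsilon x=E_i^\varepsilon$, $(T_i)_Vx=E_i^0$, and
$$T_1^{\varepsilon_1}x+T_2^{\varepsilon_2}x=(j^*)^{-1}(E_1^{\varepsilon_1}+E_2^{\varepsilon_2}).$$
Now apply Theorem 3.2. □

**Remark 3.4.** Let $\operatorname{Dom}T_i\subset C_i\subset D(T_i)$; for instance, $C_i$ may be the projection of the domain of any representative function of $T_i$. Assume the Attouch–Brézis condition that $Z=\operatorname{cone}(C_1-C_2)$ is a closed subspace. Then $C_1\cup C_2$ lies in a translate of $Z$, and by (4) so does $D(T_1)\cup D(T_2)$. Proposition 2.2(3) gives $B_{T_1}(x)-B_{T_2}(x)=Z$ at every $x\in D(T_1)\cap D(T_2)$. Elsewhere all the sums are empty. So Corollary 3.3 contains [8, Theorem 3.7] and its Attouch–Brézis versions for the enlargement (2).

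**Example 3.5.** Let $T$ be linear and maximal monotone, and suppose that $\langle Ty,y\rangle=0$ on a dense subset of $X$. Then $F_T=X$, so both conclusions of Corollary 3.3 hold everywhere for $T$ and *every* maximal monotone partner. In particular, only one of the operators in [8, Proposition 3.10] needs to be linear and anti-symmetric.

In $X=L^2(0,1)$, take the maximal monotone operators $T_1y=y'$ on $\{y\in H^1:y(0)=0\}$ and $T_2y=-y'$ on $\{y\in H^1:y(1)=0\}$. Both are of the above kind. Testing (2) on $C_c^\infty(0,1)$ shows that $D(T_i)\subset H^1$, so the Attouch–Brézis condition fails. The sum is the zero operator on $H_0^1$, whose graph is not closed. Hence this pair is not covered by any condition that makes the partial inf-convolution of two representative functions lower semicontinuous and exact.

Condition (8) is still not necessary, and we now look for the exact one. Fix an admissible set $C=\operatorname{dom}\psi$ and a point $x\in C$. From here on we use the notation
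$$K=\operatorname{cone}(C-x),\qquad V=K-K,\qquad Q=\{h:\|h\|\le1,\ \psi(x+h)\le\psi(x)+1\}.$$
The set $Q$ is closed, bounded and convex, with $0\in Q\subset C-x$ and $\operatorname{cone}Q=K$. The gauge of $Q-Q$ makes $V=\operatorname{span}(C-C)$ a Banach space with continuous inclusion $j$. By the closed graph theorem its topology depends only on $C$.

The gauge $\rho$ of $Q$ belongs to $\Gamma(X)$, has domain $K$, and majorizes both $\|\cdot\|$ and $\|\cdot\|_V$ on $K$. The function
$$\theta(h)=\max\{\psi(x+h)-\psi(x)-1,\,0\}$$
belongs to $\Gamma(X)$, has domain $C-x$, and vanishes on $Q$.

Let $\mathcal G$ be the set of $g\in\Gamma(X)$ with $\operatorname{dom}g=C-x$ and $g(0)=0$. For $g\in\mathcal G$ put $S_g=\partial[g(\cdot-x)]\in\mathcal M(C)$. If $T$ is maximal monotone and $x\in D_0(T)$, Theorem 2.1(1) gives
$$\partial(p_{T,x}+g)(0)\subset(T+_{\rm ext}S_g)(x),\quad\text{while}\quad(T+S_g)(x)=Tx+\partial g(0).\tag{9}$$
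The next lemma provides test functions with exactly the prescribed domain.

**Lemma 3.6.**

(1) *Let $B$ be a convex cone containing $0$ with $K\not\subset B-K$. There is $g\in\mathcal G$ such that $g(h)\ge0$ and $\partial g(h)=\emptyset$ for all $h\in B$.*

(2) *Let $m\in V^*$ and let $W\subset X^*$ be $w^*$-closed. If no $w\in W$ satisfies $w\le m$ on $K$, there is $g\in\mathcal G$ such that $g\ge m$ on $V$ and $\partial g(0)\cap W=\emptyset$.*

**Proof.** In both parts we minimize a jointly convex and lower semicontinuous function over a compact convex set of parameters. This preserves convexity and lower semicontinuity on $X$.

(1) Choose $k\in Q\setminus(B-K)$ and put
$$G(h)=\min_{0\le t\le1}\{\rho(h-tk)-\sqrt t\,\},\qquad g=G+\theta.$$
Then $G\in\Gamma(X)$ and $\operatorname{dom}G=K$. For $h\in B$ and $t>0$ we have $h-tk\notin K$, by the choice of $k$. So $G=\rho$ on $B$, which shows that $g\in\mathcal G$ and $g\ge0$ on $B$. For $h\in B\cap\operatorname{dom}g$ and $0<t<1$,
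$$g((1-t)h+tk)\le(1-t)\rho(h)-\sqrt t+(1-t)\theta(h)\le g(h)-\sqrt t.$$
Hence $\partial g(h)=\emptyset$.

(2) The $w^*$-open sets $\{w:\langle w,k\rangle>m(k)\}$, $k\in K$, cover $W$. As $W$ is a countable union of $w^*$-compact sets, countably many of them suffice. So there is a sequence $(z_n)_{n\ge1}$ in $K$ such that each $w\in W$ satisfies $\langle w,z_n\rangle>m(z_n)$ for some $n$. After rescaling, $z_n\in2^{-n}Q$.

The map $z(s)=\sum s_nz_n$ is continuous from the compact set $[0,1]^{\mathbb N}$ into $V$, and it takes its values in $Q$. Fix $M>\|m\|_{V^*}$ and put
$$G(h)=\min_{s\in[0,1]^{\mathbb N}}\{m(z(s))+M\rho(h-z(s))\},\qquad g=G+\theta.$$
Then $G\in\Gamma(X)$ and $\operatorname{dom}G=K$. Since $M\rho\ge m$ on $V$, we have $G\ge m$ on $V$, with equality at every $z(s)$. Thus $g\in\mathcal G$, $g\ge m$ on $V$, and $g(z_n)=m(z_n)$ for all $n$. Every $w\in\partial g(0)$ therefore satisfies $\langle w,z_n\rangle\le m(z_n)$ for all $n$, and so lies outside $W$. □

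We call $x$ *active* for $(T,C)$ if $x\in D_0(T)$ and $p_{T,x}+M\rho\ge0$ for some $M>0$. Every $x\in C\cap\operatorname{Dom}T$ is active, because $p_{T,x}\ge w$ for $w\in Tx$.

**Lemma 3.7.** *Let $T$ be maximal monotone. The point $x$ is active if and only if $(T+_{\rm ext}S)(x)\ne\emptyset$ for some $S\in\mathcal M(C)$. In that case one can take $S=S_g$ with $g\in\mathcal G$.*

**Proof.** If $x$ is active, use $g=M\rho+\theta$ in (9).

Conversely, let $x^*\in(T+_{\rm ext}S)(x)$. Then $x\in D_0(T)\cap D_0(S)$. Put $p=p_{T,x}$ and $f(h)=2p_{S,x}(h/2)-\langle x^*,h\rangle$. We have $f\in\Gamma(X)$ and $f(0)=0$, and $f$ is finite on $Q$ by Proposition 2.2(3). Since $p(h)\ge2p(h/2)$, formula (6) gives $p+f\ge0$.

Let $P=Q\cap B_T(x)$. By Baire's theorem, $f\le n$ on a nonempty relatively open subset $O$ of $\overline P$, for some $n$. Choose $h_0\in O\cap P$. As $P$ is bounded and convex, there is $t\in(0,1)$ with $h'=(1-t)h_0+th\in O$ for all $h\in P$. For $0<s\le1$,
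$$-sn\le-f(sh')\le p(sh')\le(1-t)p(sh_0)+t\,p(sh).$$
Since $h_0\in B_T(x)$, the quotient $p(sh_0)/s$ is bounded above for small $s$. So there is $M>0$ such that $p(sh)/s\ge-M$ for all $h\in P$ and all small $s$. This quotient is nondecreasing in $s$, so the bound holds for all $s>0$. For $h\in Q\setminus P$ the quotient is $+\infty$. Hence $p+M\rho\ge0$. □

We can now prove the main result.

**Theorem 3.8.** *Let $T$ be maximal monotone on a Banach space $X$, let $C$ be admissible and let $x\in C$. If $x$ is not active, then $(T+_{\rm ext}S)(x)=(T+S)(x)=\emptyset$ for all $S\in\mathcal M(C)$. If $x$ is active, in particular if $x\in\operatorname{Dom}T$, the following are equivalent:*

(a) *$(T+_{\rm ext}S)(x)=(T+S)(x)$ for every $S\in\mathcal M(C)$;*

(b) *this equality holds for every $S=\partial f$ with $f\in\Gamma(X)$ and $\operatorname{dom}f=C$;*

(c) *both of the following conditions hold:*
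$$K\subset B_T(x)-K,\tag{F}$$
$$\text{for every }\ell\in T_Vx\text{ there is }w\in Tx\text{ such that }\ell\le w\text{ on }K.\tag{E}$$

**Proof.** The first assertion follows from Lemma 3.7. Let $x$ be active, and put $p=p_{T,x}$ and $B=B_T(x)$. Clearly (a) implies (b).

(b)⇒(c). Lemma 3.7 and (b) provide some $w_0\in Tx$, and then $p\ge w_0$. If (F) fails, take $g$ from Lemma 3.6(1). Since $\operatorname{dom}p\subset B$, we have $p+g\ge w_0$. By (9), $w_0\in(T+_{\rm ext}S_g)(x)$, whereas $(T+S_g)(x)=\emptyset$. This contradicts (b).

If (E) fails for some $\ell\in T_Vx$, take $g$ from Lemma 3.6(2) with $m=-\ell$ and $W=-Tx$. By (5), $p\ge\ell$ on $V$. Hence $p+g\ge0$ on $V$, and therefore on $X$. By (9), $0\in(T+_{\rm ext}S_g)(x)$. But $\partial g(0)\cap(-Tx)=\emptyset$ means that $0\notin(T+S_g)(x)$, again contradicting (b).

(c)⇒(a). Let $S\in\mathcal M(C)$ and $x^*\in(T+_{\rm ext}S)(x)$, and put $r=p_{S,x}$. By (6), $j^*x^*\in\partial(p\circ j+r\circ j)(0)$. If $k=b-k'$ with $k,k'\in K$ and $b\in B$, then $b\in V$. So (F) gives $(B\cap V)-K=V$. Also $K\subset B_S(x)$, because $C\subset D(S)$. By Proposition 2.2(3),
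$$\operatorname{cone}\big(\operatorname{dom}(p\circ j)-\operatorname{dom}(r\circ j)\big)=V.$$
Theorem 2.1(2), applied in $V$, yields $j^*x^*=\ell+m$ with $\ell\in T_Vx$ and $m\le r$ on $V$. Take $w\in Tx$ as in (E). For $(y,y^*)\in\operatorname{Gr}(S)$ we have $y-x\in K$, whence
$$\langle x^*-w,y-x\rangle\le m(y-x)\le r(y-x)\le\langle y^*,y-x\rangle.$$
By maximality $x^*-w\in Sx$, so $x^*\in(T+S)(x)$. The reverse inclusion always holds. □

**Remark 3.9.** (a) The smallest face of $C$ containing a convex subset $E$ consists of those $c\in C$ with $tc+(1-t)c'\in E$ for some $c'\in C$ and $t\in(0,1]$. If $x\in E$, this amounts to $c-x\in\operatorname{cone}(E-x)-K$. Thus (F) says that *$C\cap(x+B_T(x))$ lies in no proper face of $C$.* Condition (E) says that one extended composition, the one with $j$, reduces to the usual composition up to functionals that are nonpositive on $K$.

(b) If $C$ is closed, then $D(S)=C$ for all $S\in\mathcal M(C)$, by (4). Both sums are then empty outside $C$, so the theorem also decides when $T+_{\rm ext}S=T+S$ on all of $X$ for every $S\in\mathcal M(C)$.

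In several cases the criterion simplifies. The first covers closed convex sets with interior points, finite-dimensional closed convex sets, closed subspaces and closed generating cones.

**Corollary 3.10.** *Let $T$ be maximal monotone, let $C$ be closed and convex with closed affine hull, and let $x\in C$ be active. Then assertion* (a) *of Theorem 3.8 holds if and only if* (F) *holds and $(T+_{\rm ext}N_C)(x)=(T+N_C)(x)$.*

**Proof.** Since $N_C\in\mathcal M(C)$, it suffices to derive (E) from the equality for $N_C$. As $V$ is closed, any $\ell\in T_Vx$ extends to some $x^*\in X^*$, and $x^*\le p_{T,x}+\delta_{C-x}$. By (9), $x^*\in(T+_{\rm ext}N_C)(x)=Tx+N_C(x)$. This gives (E). □

**Corollary 3.11.** *Let $T$ be linear and maximal monotone, let $C$ be admissible and let $x\in C\cap\operatorname{Dom}T$. Then assertion* (a) *of Theorem 3.8 holds if and only if $C\cap(x+F_T)$ lies in no proper face of $C$ and $F_T\cap V$ is dense in the Banach space $V$.*

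**Proof.** By Proposition 2.3, the first condition is (F). The same proposition, formula (5) and the homogeneity of $\bar q$ give $T_Vx=j^*Tx+(F_T\cap V)^\perp$. So (E) says that every element of the subspace $(F_T\cap V)^\perp\subset V^*$ is nonpositive on $K$. Since $V=K-K$, this means $(F_T\cap V)^\perp=\{0\}$. □

If the partner may have a larger domain, only the barrier cone matters.

**Corollary 3.12.** *Let $T$ be maximal monotone.*

(1) *Let $C$ be admissible and $x\in C\cap\operatorname{Dom}T$. Then $(T+_{\rm ext}S)(x)=(T+S)(x)$ for all maximal monotone $S$ with $C\subset D(S)$ if and only if $B_T(x)-K=X$.*

(2) *We have $T+_{\rm ext}S=T+S$ for all maximal monotone $S$ if and only if $T^\varepsilon x$ is bounded for all $x\in D_0(T)$ and $\varepsilon>0$.*

**Proof.** Corollary 3.3 gives sufficiency in both parts. For necessity in (1), let $z\in X$. The set $C+[0,z]$ is the domain of $y\mapsto\min_{0\le t\le1}\psi(y-tz)$, so it is admissible. Condition (F) for this set gives $z=b-k-tz$ with $b\in B_T(x)$, $k\in K$ and $t\ge0$. Hence $z\in B_T(x)-K$.

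For necessity in (2), let $x\in D_0(T)$. Since $(T+_{\rm ext}N_{\{x\}})(x)=X^*$, we get $x\in\operatorname{Dom}T$. Part (1) with $C=\{x\}$ gives $B_T(x)=X$, and the Banach–Steinhaus theorem applies. □

In reflexive spaces, tests like those of Corollary 3.10 also decide maximality. We use the theorem of Simons and Zălinescu [15]: in such a space, the sum of maximal monotone $T_1,T_2$ is maximal if $\operatorname{cone}(D(T_1)-D(T_2))$ is a closed subspace.

**Proposition 3.13.** *Let $X$ be reflexive, let $T$ be maximal monotone, and let $C\neq\emptyset$ be closed and convex with closed affine hull. Then $T+S$ is maximal monotone for every $S\in\mathcal M(C)$ if and only if $T+N_C$ is maximal monotone and $C\cap\operatorname{Dom}T$ lies in no proper face of $C$.*

**Proof.** Either condition makes $T_0=T+N_C$ maximal. Take $x\in\operatorname{Dom}T_0$ and let $B$ be the convex cone generated by $\operatorname{Dom}T_0-x$. By Remark 3.9(a), the face condition reads $K\subset B-K$. If it fails, Lemma 3.6(1) gives $g\in\mathcal G$ such that $T+S_g$ has empty graph. If it holds and $S\in\mathcal M(C)$, then $\operatorname{cone}(D(T_0)-D(S))=V$ by (4), so $T_0+S$ is maximal. Finally, $N_C+S=S$ by maximality of $S$, whence $T_0+S=T+S$. □

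**Example 3.14.** (a) *The criterion can hold where* (8) *fails.* In $L^2(0,1)$, let $Ty=-y''$ with domain $C=H^2\cap H_0^1$. This set is the domain of $\frac12\|T\cdot\|^2\in\Gamma(X)$. Here $V=C\subset F_T=H_0^1$. By Corollary 3.11, the two sums agree on $C$ for every $S\in\mathcal M(C)$. Yet for $S=T^2\in\mathcal M(C)$, the set $B_T(x)-B_S(x)=H_0^1$ is not closed.

(b) *Conditions* (F) *and* (E) *are independent.* For $T=N_{\{0\}}$ on $\mathbb R$, $C=[0,\infty)$ and $x=0$, only (E) holds. Now let $T$ be the normal cone mapping of a disc in $\mathbb R^2$, and let $C$ be the tangent line at a boundary point $x$. Then (F) holds because $K=-K$. But $(T+N_C)(x)$ is a line while the extended sum is $\mathbb R^2$, so (E) fails.

(c) *Corollary 3.10 needs the affine hull to be closed.* In $\ell_2$, let $C=\{y:|y_n|\le2^{-n}\text{ for all }n\}$ and $x=0$, so that $K=V$. Put $\ell(y)=\sum y_n$ on $V$, let $f=|\ell|$ on $C$ and $f=+\infty$ elsewhere, and take $T=\partial f$. Then $0\in T0$ and (F) holds. The operator $T+N_C=T$ is maximal, so it equals the extended sum [8, Corollary 3.5]. On the other hand, $\ell\in V^*$ and $\ell\le f\le p_{T,0}$ on $V$, so $\ell\in T_V0$. Condition (E) would give $w=(1,1,\dots)\in\ell_2$, which is impossible.

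## 4. Usual and extended compositions

Let $A:Y\to X$ be a continuous linear map between Banach spaces. The companion of Corollary 3.3 extends [8, Theorem 4.6].

**Proposition 4.1.** *Let $T$ be maximal monotone and $x=Ay\in D(T)$. If $Z=\mathrm R(A)-B_T(x)$ is a closed linear subspace, then $A^*T^\varepsilon x$ is $w^*$-closed for every $\varepsilon\ge0$, and $(A^*TA)_{\rm ext}(y)=A^*Tx$.*

**Proof.** Suppose $T^\varepsilon x\neq\emptyset$ and let $\sigma$ be its support function. Since $\operatorname{Dom}T-x\subset Z$, the set $T^\varepsilon x$ is invariant under translation by $Z^\perp$. Hence $B_T(x)\subset\operatorname{dom}\sigma\subset Z$. Theorem 2.1(2) gives $A^*T^\varepsilon x=\partial(\sigma\circ A)(0)$, which is $w^*$-closed.

If $x\notin D_0(T)$, both compositions are empty at $y$. Otherwise Theorem 2.1 and Proposition 2.2 give $(A^*TA)_{\rm ext}(y)=\partial(p_{T,x}\circ A)(0)=A^*Tx$. □

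For sums, Example 3.14(a) shows that the exact condition can hold without the Attouch–Brézis one. When the fixed object is the linear map $A$, no such gain is possible. The following statement is in the spirit of [6].

**Theorem 4.2.** *Let $C$ be admissible and $x=Ay\in C$. Then $(A^*TA)_{\rm ext}(y)=A^*Tx$ for every $T\in\mathcal M(C)$ if and only if $\operatorname{cone}(\mathrm R(A)-C)$ is a closed linear subspace.*

**Proof.** The cone in question is $Z=\mathrm R(A)-K$. If it is a closed subspace and $T\in\mathcal M(C)$, then $K\subset B_T(x)\subset Z$ by Proposition 2.2(3), and Proposition 4.1 applies.

Conversely, the equality for $T=S_g$ and Theorem 2.1(1) give
$$\partial(g\circ A)(0)\subset A^*\partial g(0)\quad\forall\,g\in\mathcal G.\tag{10}$$
If $K\not\subset\mathrm R(A)-K$, Lemma 3.6(1) gives $g$ with $0\in\partial(g\circ A)(0)$ and $\partial g(0)=\emptyset$, contradicting (10). So $K\subset\mathrm R(A)-K$. Consequently $Z=\mathrm R(A)+V$ is the range of
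$$\Lambda:Y\times V\to X,\qquad\Lambda(\eta,v)=A\eta+v.$$
By the closed range theorem, it remains to show that $(\ker\Lambda)^\perp\subset\mathrm R(\Lambda^*)$.

Let $(y^*,m)\in(\ker\Lambda)^\perp$, so that $\langle y^*,\eta\rangle=m(A\eta)$ whenever $A\eta\in V$. Every $g\in\mathcal G$ with $g\ge m$ on $V$ then satisfies $y^*\in\partial(g\circ A)(0)$. By (10), $\partial g(0)$ meets the $w^*$-closed set $W=\{w:A^*w=y^*\}$. Lemma 3.6(2) therefore gives $w\in W$ with $w\le m$ on $K$.

Given $k\in K$, choose $k'\in K$ and $\eta\in Y$ with $k+k'=A\eta$. The nonnegative numbers $(m-j^*w)(k)$ and $(m-j^*w)(k')$ have sum $\langle y^*,\eta\rangle-\langle A^*w,\eta\rangle=0$. Thus $m=j^*w$ on $K$, and hence on $V$. This means $(y^*,m)=\Lambda^*w$. □
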